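# INPUT DATA COLLECTION CHASING SIMULATION: CYCLES IN SIMULTANEOUS RESOURCE ALLOCATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang and Zhou (2023) allocate an input data budget and a simulation budget at the same time, by greedily balancing the optimality equations of a concave rate maximization problem. This paper asks whether the two greedy rules, each reacting to the other, must settle down. We show that they need not. On instances with four designs, five normal input distributions and a large simulation budget, the allocation cycles forever with probability tending to one as the pilot sample grows. Its rate can be worse than that of equal allocation by an arbitrarily large factor at every late stage. The loss is governed by the spread $F$ of the designs' noise-to-gap ratios. With $K\ge3$ designs, whenever sample sizes diverge and estimates converge, the algorithm retains a fraction of order at least $F^{-1/2}$ of the optimal rate at all late stages, and of order at least $F^{-(K-3)/(2K-5)}$ infinitely often. The constants depend only on the problem dimensions and the relative noise of the best design. For $K=4$, both exponents are exact.

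## 1 INTRODUCTION

A simulation study that compares several designs faces two errors. One comes from estimating the input distributions with finite data, and the other from running finitely many replications. They are reduced with different resources, so both can be attacked at once. The two decisions are linked: which data are useful depends on which comparisons are hard, and which comparisons are hard depends on the data already collected.

Consider a retailer whose field team measures demands and lead times while an analyst simulates inventory policies. The analyst works on the policy that is hardest to rule out. The field team gives priority to the inputs of the policies that have been simulated most, relative to their noise. This is, in words, the balancing algorithm of Wang and Zhou (2023). Its rules come from the Karush-Kuhn-Tucker conditions of a concave problem, and one expects the allocation to approach the solution.

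We show that the two rules can instead chase each other forever. A short run on a low-variance design gives it a very large weight in the data rule. A noisy design needs a long time to match that weight, and its inputs are starved meanwhile. One such episode would be harmless, but it can be made to recur. When a second low-variance design becomes the bottleneck, the first data it attracts help the noisy design more than they help it. It therefore remains the bottleneck, and overshoots in its turn.

Theorem 1 proves this for the stochastic algorithm with any fixed drop rate, on explicit instances with a large simulation budget and pilot sample. Theorem 2 bounds the loss on every run with divergent sample sizes and convergent estimates. For four designs the two results match up to constants. Throughout, "rate" means the objective function that the algorithm is designed to maximize.

### 1.1 Literature Review

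Glynn and Juneja (2004) derived optimality equations for ranking and selection (R&S) without input uncertainty, and Chen and Ryzhov (2023) turned them into a balancing procedure. Bandyopadhyay et al. (2024) proved that a closely related rule converges to the optimal proportions, using a fluid model. Qin and You (2023) designed sampling rules through dual variables. These works allocate a single budget.

For streaming input data, Wu et al. (2022) introduced the moving-average estimator, and Wang and Zhou (2022) applied balancing when the data arrive passively. Song and Kim (2025) optimized data collection under a Bayesian criterion. Wang and Zhou (2023), the closest work, coupled two balancing rules and stated that the resulting selection is consistent. They did not analyze the limit of the allocation. Their extended paper (Wang and Zhou 2025) cites the difficulty of joint optimization and studies a decoupled procedure, whose data allocation ignores simulation error. We know of no earlier convergence result, counterexample or rate guarantee for the allocation of the coupled algorithm.

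Li and Wan (2026) showed that reaching the optimal proportions need not make the probability of false selection decay exponentially. The failure studied here is different: the proportions are never reached, even when all parameters are known. Our cycle has geometrically growing phases, as in the example of Shapley (1964) for fictitious play. The passage from a fluid model to the algorithm is a standard compactness argument, in the spirit of Benaïm et al. (2005).

## 2 PROBLEM STATEMENT

We use the model of Wang and Zhou (2023). There are $K\ge 3$ designs and $S$ independent input distributions, which we call sources. The parameter of source $s$ is estimated by a sample mean whose summands have covariance $\Sigma_s$. Design $i$ has mean $\mu_i(\theta)$, and variance $\sigma_i^2$ at the true parameter $\theta^c$. The best design is $b$, and the others are called competitors. For $i\ne b$, let

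$$\delta_i=\mu_b-\mu_i,\qquad g(i,s)=(\partial_{\theta_s}\delta_i)^\top\Sigma_s\,\partial_{\theta_s}\delta_i,$$

both evaluated at $\theta^c$.

**Assumption 1** All $\delta_i$ and $\sigma_i$ are positive. For each $s$, there is a competitor $i$ with $g(i,s)>0$.

An observation from source $s$ costs $c_s$, and a replication costs 1. Each stage supplies a data budget $T_I$ and an integer simulation budget $T_S$. Costs and budgets are part of the instance.

### 2.1 Efficiency of an Allocation

Fix the drop rate $\eta\in[0,1)$ of the moving-average estimator. Let $\lambda_I=2/(1-\eta)+2\eta\ln\eta/(1-\eta)^2$ and $\lambda_S=1/(1-\eta)$. For data counts $N_s$ and replication counts $M_i$, define

$$U_i=\frac1{\delta_i^2}\left(\lambda_I\sum_s\frac{g(i,s)}{N_s}+\lambda_S\frac{\sigma_i^2}{M_i}+\lambda_S\frac{\sigma_b^2}{M_b}\right),\qquad U=\max_{i\ne b}U_i .$$

Problem (4) of Wang and Zhou (2023) maximizes the rate $1/U$ over real counts with $\sum_s c_sN_s=T_I$ and $\sum_iM_i=T_S$. Let $1/U^*$ be its optimal value, and let $U(t)$ be the value of $U$ at the counts reached after stage $t$. The **efficiency** at stage $t$ is

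$$e(t)=\frac{U^*}{t\,U(t)} .$$

If the allocation converges to the optimum, then $e(t)\to1$. Our bounds involve the **spread** $F$ and the relative noise $\rho$ of the best design:

$$F=\frac{\max_{i\ne b}\sigma_i/\delta_i}{\min_{i\ne b}\sigma_i/\delta_i},\qquad \rho=\frac{\sigma_b}{\min_{i\ne b}\sigma_i}.$$

## 3 ALGORITHM

### 3.1 The Balancing Rules

**Algorithm 1** (Wang and Zhou 2023) Take a pilot sample of size $k_0$ from every source and every design, and include it in the counts. In stage $t=1,2,\dots$, run two loops concurrently.

1. While $\sum_sc_sN_s<tT_I$, sample a source that maximizes $\dfrac1{c_sN_s^2}\sum_{i\ne b}\dfrac{M_i^2}{\sigma_i^2}g(i,s)$.
2. While $\sum_iM_i<tT_S$, simulate $b$ if $M_b^2<\sigma_b^2\sum_{i\ne b}M_i^2/\sigma_i^2$. Otherwise, simulate a competitor that maximizes $U_i$.

Replications are run under the current input estimate. All unknown quantities, including $b$, are replaced by estimates, which we mark with hats. Input parameters and covariances are estimated from all the data. Output means, variances and likelihood-ratio gradients are estimated after discarding at most the oldest fraction $\eta$ of each design's replications. Our results allow any tie-breaking rule and any interleaving of the two loops.

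### 3.2 Normalization

Measure effort in stages by setting $n_s=c_sN_s/T_I$ and $m_i=M_i/T_S$. For competitors, let

$$\gamma_{is}=\frac{\lambda_Ic_sg(i,s)}{T_I\delta_i^2},\qquad \nu_i^2=\frac{\lambda_S\sigma_i^2}{T_S\delta_i^2},\qquad \tau_i^2=\frac{\lambda_S\sigma_b^2}{T_S\delta_i^2},\qquad a_i=\frac{\max_j\nu_j}{\nu_i}\,m_i .$$

Then $m_i\le a_i\le Fm_i$, and

$$U_i=V_i+\frac{\nu_i^2}{m_i}+\frac{\tau_i^2}{m_b},\qquad\text{where } V_i=\sum_s\frac{\gamma_{is}}{n_s}.$$

Up to a factor common to all sources, the index in the data rule is

$$p_s=\frac{h_s}{n_s^2},\qquad\text{where } h_s=\sum_{i\ne b}\gamma_{is}a_i^2 .$$

Whenever competitor $i$ is simulated, the test for $b$ has failed. At such a moment,

$$m_b\ge\frac{\hat\tau_i}{\hat\nu_i}m_i,\qquad\text{and hence}\qquad \hat U_i\le \hat V_i+\frac{\hat\nu_i(\hat\nu_i+\hat\tau_i)}{m_i}. \tag{1}$$

## 4 CYCLING OF ALGORITHM 1

By equal allocation we mean splitting each budget equally.

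**Theorem 1 (Cycling)** There are absolute constants $C$ and $F_1$ with the following property. Let $F\ge F_1$ and $\eta\in[0,1)$. For each of the conclusions

$$\text{(a)}\quad\limsup_{t\to\infty}e(t)\le CF^{-1/3},\qquad\qquad\text{(b)}\quad\liminf_{t\to\infty}e(t)\le CF^{-1/2},$$

there is an instance with $K=4$, $S=5$, spread $F$, $\rho\le1$, and normal inputs and outputs, such that:

1. Equal allocation has limiting efficiency at least $1/3$.
2. With probability tending to one as $k_0\to\infty$, all counts of Algorithm 1 diverge, all estimates converge to the true values, $M_1/M_2$ has no limit, and the conclusion holds.

**Remark 1.** The theorem contradicts neither the optimality equations nor the consistency statement of Wang and Zhou (2023). The best design is still selected eventually. The loss consists of missing input data: in (a), one source receives only $O(F^{-1/3})$ times its optimal share at all late stages.

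**Remark 2.** Estimation error plays no part in the cycle. The proof uses only that the estimates stay close to certain nominal values. The same cycle therefore occurs when the parameters are known, and it survives small perturbations of $\delta_i$, $\sigma_i$ and $g(i,s)$.

### 4.1 The Instance

Let $\varepsilon=1/10$ and $0<\kappa\le1/4$. Suppose $F\kappa^3\ge F_0$, where $F_0$ is a large absolute constant. Take $b=4$, $T_I=1$, costs $c=(\kappa/4,\,1,\,\varepsilon^2\kappa,\,1,\,1)$, and

$$(\gamma_{is})=\begin{pmatrix}1&\kappa^2&0&\varepsilon^2/2&0\\ \kappa^2&1&0&0&\varepsilon^2/2\\ 0&0&\varepsilon^2&\varepsilon^2&\varepsilon^2\end{pmatrix}.$$

To realize these values, let source $s$ be $\mathcal N(\theta_s,1)$ with $\theta^c=0$. A replication under $\theta$ draws $\xi\sim\mathcal N(\theta,I_5)$ and an independent $Y\sim \mathcal N(0,1)$. It returns

$$X_i=-1+\sum_s\sqrt{\frac{\gamma_{is}}{\lambda_Ic_s}}\;\xi_s+\omega_iY\quad(i=1,2,3),\qquad X_4=Y/T_S .$$

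Choose the $\omega_i$, independently of $T_S$, so that $\sigma_1=\sigma_2=\sigma_3/F$. Then $\delta_i=1$ and $(a_1,a_2,a_3)=(Fm_1,Fm_2,m_3)$. Moreover, $\nu_i$, $\tau_i$ and $\rho$ tend to zero as $T_S\to\infty$.

If $\sum_s n_s=1$, then $V_1+V_2\ge1/n_1+1/n_2\ge4$. Equal allocation gives $\max_iV_i<5.4$. For large $T_S$, we therefore have $2\le U^*\le6$, and equal allocation has efficiency at least $1/3$.

Let $\alpha=\varepsilon^2\kappa/20$. We say that the allocation is in **position 1** at time $t$ if

$$a_1\ge\alpha Ft,\qquad a_2\le \frac t\alpha,\qquad \min_sn_s\ge\alpha t,\qquad n_3\le3\varepsilon^2\kappa t,\qquad V_2\le\frac34\cdot\frac{\varepsilon^2}{n_3}. \tag{2}$$

**Position 2** is defined by exchanging designs 1 and 2. We will show that each position leads to the other.

### 4.2 The Fluid Cycle

A **fluid path** is a nonnegative, nondecreasing, Lipschitz function $(n(t),a(t))$, $t\ge1$, with $n(1)>0$, such that:

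- $\sum_sn_s=t$ and $(a_1+a_2)/F+a_3=t$;
- $n_s$ is constant on every interval on which $p_s<\max_rp_r$;
- $a_i$ is constant on every interval on which $V_i<\max_jV_j$.

We do not assume that fluid paths are unique. The definition is symmetric under exchanging designs $1,2$ together with sources $1,2$ and sources $4,5$.

**Lemma 1** If $F_0$ is large enough, every fluid path in position 1 at time 1 is in position 2, with strict inequalities, at some time $t'\in[12,F]$. Moreover, $n_3(t)\le3\varepsilon^2\kappa t$ on $[1,t']$. If $\kappa=1/4$, then also $n_3(\sqrt F)\le\varepsilon/\alpha$.

*Proof.* Here $o(\cdot)$ refers to $F_0\to\infty$, uniformly in $\kappa$ and in the path. We have

$$h_1=a_1^2+\kappa^2a_2^2,\quad h_2=\kappa^2a_1^2+a_2^2,\quad h_3=\varepsilon^2a_3^2,$$
$$h_4=\varepsilon^2(a_1^2/2+a_3^2),\quad h_5=\varepsilon^2(a_2^2/2+a_3^2).$$

Put $\ell=(\max_sp_s)^{-1/2}$. Then $n_s\ge\ell\sqrt{h_s}$ for all $s$, and in particular $\ell\le t/a_1$. Call $s$ *tight* when $n_s=\ell\sqrt{h_s}$. A source that is not tight is locally constant, which gives the following fact.

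**(T)** If $n_s$ increases between an earlier time and time $t$, then $s$ is tight at the first time $v\le t$ with $n_s(v)=n_s(t)$.

Each $V_i$ is nonincreasing. Define $x=a_3/(\varepsilon\kappa a_1)$ and $L=\kappa\ell a_1$. The bounds $n_s\ge\ell\sqrt{h_s}$ give

$$LV_1\le\frac{4\kappa}3\le\frac13,\qquad LV_2\le1+\kappa^3+\frac1{2x},\qquad \frac{L\varepsilon^2}{n_3}=\frac1x\ \text{ if source 3 is tight}. \tag{3}$$

Let $t_1$ be the first time at which $x=1/3$. Since $a_3\le t$ and $a_1\ge\alpha F$,

$$t_1\ge\frac{\varepsilon^3\kappa^2F}{60}\ge\frac{\varepsilon^3F_0}{60\kappa},\qquad \frac{a_2(1)}{a_1}\le\frac1{\alpha^2F}=o(\kappa). \tag{4}$$

*Step 1: design 3 becomes the bottleneck.* Let $t\le t_1$. If $n_3(t)>n_3(1)$, apply (3) at the time $v$ supplied by (T). Since $x(v)\le1/3$,

$$\varepsilon^2/n_3(t)=\varepsilon^2/n_3(v)>\max\{V_1(v),V_2(v)\}\ge\max\{V_1(t),V_2(t)\}.$$

If $n_3(t)=n_3(1)$, then $\varepsilon^2/n_3(t)>V_2(t)$ by (2). As $V_3\ge\varepsilon^2/n_3$, it follows that $a_2$ is constant on $[1,t_1]$. Hence $\sqrt{h_s}\le2a_1$ on that interval.

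Some source gains at least $11/5$ during $[1,12]$. By (T), $\ell a_1\ge1.1$ at some time in $[1,12]$. Then (3) and (2) give $V_1(12)<4/3\le\varepsilon^2/n_3(1)$. In both of the cases above, design 3 is therefore the unique maximizer of $V_i$ on $[12,t_1]$. Write $A=a_1(12)\in[\alpha F,12F]$.

*Step 2: design 3 catches up.* Let $t_*$ be the first time after 12 at which either $x=2$ or design 3 is not the unique maximizer. On $[12,t_*]$ we have $a_1=A$, $a_2=a_2(1)=o(\kappa A)$ and $\dot a_3=1$. Thus

$$t_1\le t_*\le12+2\varepsilon\kappa A\le A,\qquad \ell\le1,\qquad A\le\sum_s\sqrt{h_s}\le2A .$$

We claim that $\ell$ is nondecreasing on this interval. Let $J$ be the set of tight sources at a point of differentiability. For $s\in J$, the nonnegative function $n_s-\ell\sqrt{h_s}$ vanishes, so its derivative is zero. For $s\notin J$, we have $\dot n_s=0$. Summing gives

$$1=\dot\ell\sum_{s\in J}\sqrt{h_s}+\ell\sum_{s\in J}\frac{d}{dt}\sqrt{h_s}.$$

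The last term is at most $3\varepsilon<1$. Since $\ell$ is Lipschitz, the claim follows.

By (T), we now have $n_s(t)=\max\{n_s(12),\ell(t)\sqrt{h_s(t)}\}$, and so $t\le12+2A\ell(t)$. At $t_*$, every $\sqrt{h_s}$ is at least $\varepsilon^2\kappa A/3$. By (4),

$$\ell\sqrt{h_s}\ge(t_*-12)\varepsilon^2\kappa/6>12\ge n_s(12).$$

Hence **all five sources are tight at $t_*$**. Substituting $n_s=\ell\sqrt{h_s}$ at that time gives

$$LV_2=1+\kappa^3+\frac1{2x}+o(1),\qquad LV_3=\frac2x+\frac{\varepsilon\kappa}{\sqrt{1/2+\varepsilon^2\kappa^2x^2}}+o(1).$$

So $L(V_3-V_2)$ is within $0.04$ of $3/(2x)-1$. Since $V_3\ge V_2$ at $t_*$, this excludes $x=2$. Also $V_1<V_3$ by (3). Consequently $V_2=V_3$ at $t_*$, and $1.4\le x(t_*)\le1.6$.

*Step 3: design 2 overshoots.* Mark values at $t_*$ with a star, and set $t'=t_*+n_5^*/4$. Since $n_5^*=(1+o(1))n_3^*$, we have $n_3\le1.26\,n_3^*$ on $[t_*,t']$. On that interval, (3) gives

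$$V_1\le\frac1{3L^*}<\frac34\cdot\frac{0.49}{L^*}\le\frac34\cdot\frac{\varepsilon^2}{n_3}. \tag{5}$$

So $a_1$ remains equal to $A$. We next prove that $V_2>V_3$ on $(t_*,t']$.

Put $w_3=\varepsilon^2/n_3^*$, $w_4=\varepsilon^2/n_4^*$ and $w_5=\varepsilon^2/(2n_5^*)$. Then

$$V_2-V_3=\frac{\kappa^2}{n_1}+\frac1{n_2}-\sum_{s=3}^5w_s\frac{n_s^*}{n_s},\qquad W:=\sum_{s=3}^5w_s=\frac{\kappa^2}{n_1^*}+\frac1{n_2^*}.$$

Because $L^*w_5\ge0.31$ and $L^*W\le1+\kappa^3$, we have $w_5\ge0.3W$.

Fix $t\in(t_*,t']$ and let $G=\max_{r=1,2}n_r(t)/n_r^*$. If $G=1$, then one of sources 3, 4 and 5 has grown, and $V_2(t)>V_3(t)$.

Otherwise, let $r$ attain $G$, and take the time $v\in(t_*,t]$ supplied by (T) for source $r$. Put $y_s=(h_s(v)/h_s^*)^{1/2}\ge1$. Tightness at $t_*$ gives $G=y_r\ell(v)/\ell^*$, and therefore $n_s(t)/n_s^*\ge Gy_s/y_r$ for every $s$. Hence

$$G\,(V_2(t)-V_3(t))\ge W-y_r\sum_{s=3}^5\frac{w_s}{y_s}. \tag{6}$$

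Let $z=(a_2(v)^2-a_2(t_*)^2)/(\kappa A)^2$. Since $h_r^*\ge\kappa^2A^2$ and $h_5^*\le3\varepsilon^4\kappa^2A^2$,

$$y_r^2\le1+z,\qquad y_5^2\ge1+\frac z{6\varepsilon^2}\ge1+16z .$$

There are three cases.

- If $z=0$, then $y_r=1$. The budget identity forces $a_3$ to have grown, so $y_3>1$ and the right side of (6) is positive.
- If $0<z\le1/16$, convexity gives $1/y_5\le1-4z$. The right side of (6) is then at least $W[1-(1+z/2)(1-1.2z)]>0$.
- If $z>1/16$, then $n_5(t)/n_5^*\ge y_5/y_r\ge\sqrt{32/17}>5/4$. This is impossible, because $t-t_*\le n_5^*/4$.

Thus only design 2 is simulated on $(t_*,t']$, and $a_2(t')\ge Fn_5^*/4$.

*Step 4: the new position.* Tightness gives $t_*/2\le\ell^*A\le t_*$. Also $t'\le1.25t_*\le F$. Hence $n_s^*\ge0.7\varepsilon^2\kappa t_*\ge10\alpha t'$ for all $s$, and

$$a_2(t')\ge2.5\alpha Ft',\qquad a_1(t')=A\le\frac{t'}{\varepsilon\kappa}<\frac{t'}\alpha,\qquad n_3(t')\le1.26n_3^*<3\varepsilon^2\kappa t_* .$$

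Together with (5), these are the strict inequalities of position 2.

Finally, whenever source 3 is tight at a time $v\le t_*$,

$$n_3(v)\le\frac{\varepsilon v\,a_3(v)}{a_1(v)}\le\min\left\{2\varepsilon^2\kappa v,\ \frac{\varepsilon v^2}{\alpha F}\right\}.$$

Both stated bounds on $n_3$ now follow from (T), (2) and the bound on $n_3(t')$. For the second, note that $\sqrt F\le t_1$ when $\kappa=1/4$. □

### 4.3 From the Fluid Cycle to the Algorithm

Fix $\kappa$, $F$ and $\eta$. Call a run **$\zeta$-accurate** if all of $|\hat\delta_i-1|$, $|\hat\sigma_i/\sigma_i-1|$ and $|\hat g(i,s)-g(i,s)|$ are at most $\zeta$ at all times. For $\zeta<1$, this implies $\hat b=4$. Let $t_{\rm p}=\lfloor k_0\sum_sc_s\rfloor$ be the last stage before data collection resumes after the pilot.

**Lemma 2** There is $\zeta>0$ with the following property. Suppose $T_S\ge1/\zeta$, and a $\zeta$-accurate run is in position 1 or 2 at a stage $t_0\ge\max\{t_{\rm p},1/\zeta\}$. Then it is in the other position at some stage $t_0'\ge2t_0$, and $n_3(t)\le4\varepsilon^2\kappa t$ for $t_0\le t\le t_0'$. If $\kappa=1/4$, then also $n_3(\lfloor\sqrt Ft_0\rfloor)\le2\varepsilon t_0/\alpha$.

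*Proof.* Otherwise there is a sequence of counterexamples with $\zeta\to0$, all starting in the same position. Interpolate the counts linearly and consider the rescaled paths $(n(t_0v),a(t_0v))/t_0$, $v\ge1$. They are uniformly Lipschitz, so a subsequence converges locally uniformly. We check that the limit is a fluid path.

For $t\ge t_{\rm p}$, we have $\sum_sn_s\in[t,t+1)$ and $\sum_im_i=t$. Since $\sigma_4=1/T_S$, the rule for simulating $b$ gives $m_4=O(t/T_S)$. Both budget identities therefore hold in the limit.

The rescaled $n_s$ are at least $\alpha$, so the estimated data indices converge locally uniformly to the limiting $p_s$. A source whose limiting index is not maximal on a compact interval is thus eventually not sampled there.

Next, take a compact interval on which the limit has $a_i>0$ and $V_i<\max_jV_j$. If design $i$ were simulated there, (1) would give

$$t_0\max_j\hat V_j\le t_0\hat U_i\le t_0\hat V_i+o(1),$$

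which is eventually false. So $a_i$ is constant on such intervals. By continuity, the restriction $a_i>0$ can be dropped.

The limit starts in the given position, so Lemma 1 or its mirror image applies. Its inequalities at $t'$ are strict, and its bounds on $n_3$ are stronger than those required here. Taking $t_0'=\lfloor t't_0\rfloor$ contradicts the choice of the sequence. □

*Proof of Theorem 1.* We first check the start. Up to stage $t_{\rm p}$ we have $n_s=c_sk_0$, so

$$k_0V_1\ge4/\kappa,\qquad k_0V_2=4\kappa+1.005,\qquad k_0V_3=1/\kappa+0.02 .$$

On a $\zeta$-accurate run with $\zeta$ small, $\hat V_1$ exceeds $\hat V_2$ and $\hat V_3$ by at least $1/k_0$. By (1), designs 2 and 3 are simulated only while $m_i=O(k_0/T_S)$. The same bound holds for $m_4$. Hence $m_1(t_{\rm p})=(1-O(1/T_S))t_{\rm p}$. Since $3k_0\le t_{\rm p}\le3.07k_0$, all inequalities in (2) hold at $t_{\rm p}$ for large $T_S$. Fix $\zeta$ and $T_S$ for which this statement and Lemma 2 both apply.

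We next check accuracy. Write $\xi=\hat\theta+Z$. An output of design $i$ equals $\mu_i(\hat\theta)+R$, and its likelihood-ratio score is $Z$. For each design, the pairs $(Z,R)$ are i.i.d. with a law that does not depend on $\hat\theta$, so they can be generated in advance.

Every estimate uses replications $k'+1,\dots,k$ for some $k\ge k_0$ and $k'\le\eta k$. By the strong law of large numbers, the averages of $R$, $R^2$, $Z$, $ZR$ and $\|Z\|$ converge to their means as $k_0\to\infty$, uniformly over these windows. The input sample means and variances converge uniformly over $N_s\ge k_0$. Since $\mu_i$ is affine and $\mathbb E[ZR]=\nabla\mu_i$, the run is $\zeta$-accurate with probability tending to one, whatever allocation decisions are made.

On that event, Lemma 2 applies repeatedly from stage $t_{\rm p}$. The ratio $M_1/M_2=a_1/a_2$ is at least $\alpha^2F>1$ infinitely often, and at most $1/(\alpha^2F)$ infinitely often. By (2) and (1), all counts other than $M_3$ diverge. So does $M_3$, since otherwise $\hat U_3$ would eventually be the only maximal index. The strong law then gives almost sure convergence of the estimates on this event.

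For all $t\ge t_{\rm p}$, we have $U(t)\ge\varepsilon^2/n_3(t)\ge1/(4\kappa t)$, so $e(t)\le24\kappa$. Taking $\kappa=(F_0/F)^{1/3}$ and $F_1=64F_0$ proves (a).

For (b), take $\kappa=1/4$. Each stage $t_0$ produced by Lemma 2 satisfies $e(\lfloor\sqrt Ft_0\rfloor)\le24/(\varepsilon\alpha\sqrt F)$, and $\alpha$ is now an absolute constant. □

## 5 EFFICIENCY OF ALGORITHM 1

We return to a general instance and show that the loss cannot be much larger.

**Theorem 2 (Efficiency Guarantee)** Suppose Assumption 1 holds. There is $c>0$, depending only on $K$, $S$ and an upper bound for $\rho$, with the following property. On every run of Algorithm 1 on which all counts diverge and all estimates converge to the true values,

$$\liminf_{t\to\infty}e(t)\ge c\,F^{-1/2},\qquad \limsup_{t\to\infty}e(t)\ge c\,F^{-(K-3)/(2K-5)} .$$

**Remark 3.** For $K=4$, the exponents are $1/2$ and $1/3$, and Theorem 1 shows that neither can be improved. For $K=3$, the second exponent is zero. With $S$ and $\rho$ bounded, four designs are thus the fewest that allow an arbitrarily large loss at all late stages. We do not know whether the second exponent is exact for $K\ge5$, or whether the allocation always converges for $K=3$.

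**Remark 4.** Theorems 1 and 2 give a reason to decouple the two problems, as Wang and Zhou (2025) do. Let $n^\dagger$ minimize $\max_iV_i$, and pair it with the jointly optimal simulation allocation. Both $\max_iV_i$ and $\max_i(U_i-V_i)$ are then at most $U^*$. So optimizing the data first and the simulation second yields a target with efficiency at least $1/2$, for every $F$.

**Remark 5.** The constant $F_1$ in Theorem 1 is large and has not been optimized, and we report no numerical experiments. The theorems concern the allocation objective with a fixed drop rate. They make no claim about the exact probability of false selection, or about the variant with an adaptive drop rate.

To prove Theorem 2, fix a run as in its statement. Below, $C$ denotes constants that depend only on $K$, $S$ and the bound for $\rho$. The threshold for "large $t$" may depend on the instance and the run.

Counts change by a factor $1+o(1)$ within a stage. We may therefore merge a fixed number of consecutive stages and assume $T_I\ge2\max_sc_s$. Each late stage then adds between $1/2$ and $3/2$ to $\sum_sn_s$, and adds 1 to $\sum_im_i$.

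Let $\Gamma$ be the largest of all $\gamma_{is}$, $\nu_i^2$ and $\tau_i^2$, so that $U^*\ge\Gamma$. Define

$$u(t)=\Gamma/U(t),\qquad \bar a(t)=\max_{j\ne b}a_j(t).$$

Both functions are nondecreasing and diverge. Also $e(t)\ge u(t)/t$. For large $t$, we have $u(t)\le2t$, $u(t+1)\le2u(t)$, and

$$U_j(t)\le V_j(t)+\frac{3\Gamma}{a_j(t)},\qquad t\le C\sum_{j\ne b}m_j(t)\le C\bar a(t). \tag{7}$$

The first inequality follows from the bound on $m_b$ in (1), applied at the most recent replication of $j$. The second follows from the test passed at the most recent replication of $b$.

By Assumption 1, each $1/n_s$ is at most an instance-dependent multiple of $U$. Hence $\hat U_j-U_j=o(U)$, even when some $g(j,s)$ vanish. For large $t$, it follows that

$$\text{competitor } j \text{ is simulated in stage } t+1\quad\Longrightarrow\quad U_j(t)\ge U(t)/2. \tag{8}$$

**Lemma 3** For $v,y\ge1$, there are at most $Cvy$ large values of $t$ at which some competitor $j$ has $V_j(t)\ge\Gamma/v$ and $a_j(t)\ge\bar a(t)/y$. The threshold for $t$ does not depend on $v$ or $y$.

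*Proof.* At such a time, some source $s$ has $\gamma_{js}/n_s\ge\Gamma/(Sv)$. Hence

$$p_s\ge\left(\frac{\gamma_{js}}{n_s}\right)^2\frac{a_j^2}{\gamma_{js}}\ge\frac{\Gamma\bar a^2}{(Svy)^2}.$$

Throughout stage $t+1$, the estimated index of $s$ is at least half of the last expression. The estimated index of any source $r$ is at most $2K\Gamma\bar a(t)^2/n_r(t)^2$. Every source sampled in that stage therefore has $n_r(t)\le H:=2\sqrt K\,Svy$.

The stage raises $\sum_r\min\{n_r,H+2\}$ by at least $1/2$. This can happen at most $2S(H+2)$ times. □

**Lemma 4** For all large $T$,

$$\bar a(T)\le CFu(T),\qquad T^2\le C\bar a(T)u(T). \tag{9}$$

Moreover, for a constant $C_1$ of the same kind as $C$, there is a competitor $j(T)$ with

$$a_{j(T)}(T)\ge\bar a(\lfloor T/2\rfloor),\qquad U_{j(T)}(T)\le C_1\Gamma/T. \tag{10}$$

*Proof.* Write $u=u(T)$. Suppose that $j$ is simulated in a late stage $t+1\le T$ and that $a_j(t)>12u$. Then (7) and (8) give $V_j(t)\ge\Gamma/(4u)$.

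If $\bar a$ increases in a late stage that starts with $\bar a>24u$, then some simulated competitor starts the stage with $a_j\ge\bar a/2>12u$. By Lemma 3, there are at most $Cu$ such stages. Each raises $\bar a$ by at most $F$. This proves the first bound in (9).

Let $B=\max\{12u,\sqrt{\bar a(T)u}\}$. Since $m_j\le a_j$, the stages that start with $a_j\le B$ contribute at most $B+1$ to $m_j$. By Lemma 3, the number of stages that simulate a competitor with $a_j>B$ is at most

$$Cu\max\{1,\bar a(T)/B\}\le CB.$$

Thus $T\le CB$ by (7). Since $u\le2T\le C\bar a(T)$, the second bound in (9) follows.

Finally, some competitor $j$ attains $\bar a(t)$ for at least $T/(2K)$ values of $t\in[\lfloor T/2\rfloor,T]$. At each of them, $V_j(t)\ge V_j(T)$. Lemma 3 with $y=1$ gives $V_j(T)\le C\Gamma/T$. Also $a_j(T)\ge\bar a(\lfloor T/2\rfloor)\ge T/C$. Now (7) gives (10). □

*Proof of Theorem 2.* The two bounds in (9) give $T^2\le CFu(T)^2$, which proves the first assertion.

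For the second, take any $q>\limsup_t u(t)/t$. It suffices to prove $q^{2K-5}F^{K-3}\ge1/C$, and we may assume $q<1/(8C_1)$.

Fix a large $t_0$ and put $j_0=j(t_0)$. Let $t_1$ be the last stage $t\ge t_0$ with $j(t)=j_0$ and $a_{j_0}(t)=a_{j_0}(t_0)$. It exists by (10), because $\bar a$ diverges. Let $t_2$ be the last stage with $u(t_2)<t_1/(2C_1)$. Since $u(t_1+1)\le2qt_1$, the set $I=\{t_1+1,\dots,t_2\}$ is nonempty.

For $t_1\le t\le t'\le t_2$, (10) gives

$$U_{j(t)}(t')\le C_1\Gamma/t_1<U(t')/2 .$$

By (8), design $j(t)$ is not simulated in stages $t+1,\dots,t_2$. It also does not attain $U(t_2)$. In particular, $a_{j_0}$ is constant up to $t_2$, so the choice of $t_1$ implies $j(t)\ne j_0$ on $I$.

A competitor attaining $U(t_2)$ differs from $j_0$ and from every $j(t)$ with $t\in I$. Hence $j(\cdot)$ takes at most $K-3$ values on $I$. If $K=3$, this contradicts $I\neq\emptyset$, so $q\ge 1/(8C_1)$ and we are done.

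Suppose $K\ge4$. For $t\in I$, let $t^-$ be the first stage in $I$ with $j(t^-)=j(t)$. By (9) and (10),

$$\bar a(\lfloor t/2\rfloor)\le a_{j(t)}(t)=a_{j(t)}(t^-)\le CFu(t^-).$$

Applying the second bound in (9) at $\lfloor t/2\rfloor$ gives $t^2\le CFu(t^-)\,qt$. Therefore

$$u(t)\le qt\le Q\,u(t^-),\qquad\text{where } Q=Cq^2F .$$

Taking $t=t^-$ shows that $Q\ge1$. From the first appearance of one value of $j(\cdot)$ to the first appearance of the next, or to $t_2+1$ for the last value, $u$ thus grows by a factor of at most $2Q$. Consequently,

$$\frac{t_1}{2C_1}\le u(t_2+1)\le(2Q)^{K-3}u(t_1+1)\le(2Q)^{K-3}\,2qt_1 .$$

This gives $q^{2K-5}F^{K-3}\ge1/C$, as required. □
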